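# CONFLICTING INTERESTS AND MUTUAL INFLUENCE: A SHARP LOWER BOUND

Claude

*Autonomous unpublished manuscript*

When a sum of quadratic individual objectives is optimized, the individuals can all affect one another exactly when the problem is indecomposable (Walker, 1989). We ask how strongly they can do so. Effects are measured in the individuals' own units and are treated as the weights of a network. It is shown that one-commodity pure exchange is a weakest indecomposable problem: given any profile of that economy, every indecomposable problem with the same number $n\ge2$ of individuals has a profile whose network is at least as strong, in the order of Laplacian quadratic forms. In particular, some profile has algebraic connectivity at least $1/n$, and this bound cannot be improved. The corresponding pair-by-pair comparison is false.

*Key words:* Decomposability; comparative statics; algebraic connectivity; diagonal scaling.

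## 0. Introduction

Suppose that a planner chooses a program $x\in\mathbb R^m$ to optimize the sum of $n$ quadratic objectives, and that agent $i$ cares only about the component of $x$ in a subspace $A_i$. If one agent's ideal point moves, the planner's choice moves too, and other agents may notice. Walker (1989) determined when this can happen. Each agent can affect each of the others, at some profile of objectives, if and only if the structure $(A_i)$ is indecomposable.

That theorem does not say how large the effects can be. An indecomposable structure may be arbitrarily close to a decomposable one, or its agents may be linked only through long chains of intermediaries. One might expect that in some structures the agents are very loosely connected at every profile. Our purpose is to find exactly how much influence indecomposability guarantees.

Each agent's objective supplies a unit of distance. Move agent $j$'s ideal point by one of $j$'s units, and measure the squared displacement of the program in agent $k$'s units. Summing over the independent directions in which $j$ can move gives a number $\mu_{jk}=\mu_{kj}$. These numbers form a weighted network, which is described by the quadratic form

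$$\mathcal E(f)=\sum_{j<k}\mu_{jk}(f_j-f_k)^2,\qquad f\in\mathbb R^n .$$

When $f$ is the indicator of a coalition, $\mathcal E(f)$ is the total influence between the coalition and the remaining agents.

One example will serve as a benchmark. A fixed quantity of one commodity is to be divided, and each agent cares only about his own share. Here $\mu_{jk}=p_jp_k$, where $p$ is a positive probability vector determined by the profile, and every such $p$ occurs. Thus $\mathcal E(f)$ is the variance of $f$ under $p$.

It will be shown that no indecomposable structure is weaker than this one. *For every indecomposable structure with $n\ge2$ agents and every positive probability vector $p$, there is an admissible quadratic profile at which*

$$\sum_{j<k}\mu_{jk}(f_j-f_k)^2\ \ge\ \sum_{j<k}p_jp_k(f_j-f_k)^2\qquad\text{for all } f\in\mathbb R^n. \tag{0.1}$$

The bound does not involve $m$, the dimensions of the $A_i$, or the angles between them. With $p$ uniform, it gives a single profile at which every coalition $T$ has total influence at least $|T|(n-|T|)/n^2$ on the others.

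Since exchange is itself indecomposable, (0.1) identifies all the quadratic lower bounds that can be attained in every indecomposable structure. Exchange is not the only extremal case: for any $n\ge3$ distinct lines in the plane, the best algebraic connectivity is also exactly $1/n$. Another example shows that (0.1) cannot be strengthened to $\mu_{jk}\ge p_jp_k$ for all pairs. For the weakest pair we obtain only partial information. It can always be given influence $1/(4n^6)$, and sometimes cannot be given more than $1/(2n^2)$.

When the $A_i$ are lines, the $\mu_{jk}$ are the squared entries of an orthogonal projection, and choosing a profile amounts to rescaling coordinates. The closest earlier results prescribe part of this projection. Barthe (1998) and Forster (2002) prescribe its diagonal. Abrams and Kenyon (2017) prescribe the edge energies of an electrical network, which amounts to prescribing the squares of one row; the underlying critical point problem was studied by Varchenko (1995). Kwok, Lau and Ramachandran (2019) use a spectral gap for squared Gram matrices as a hypothesis, and verify it for random frames. We know of no earlier result producing a gap, depending on $n$ alone, from indecomposability.

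Our proof begins with a prescribed row and deforms it, using a topological invariant to ensure that a solution survives. The operator employed is a form of the 'spectral localizer' of mathematical physics (Berenstein and Dzienkowski, 2012; Loring, 2015). Its use in bounding variances is also known (see Gerhard et al., 2026). What is added here is a way of choosing the scaling so that this operator has a null vector whose components have prescribed lengths.

Section 1 defines the influence network and reduces the problem to lines, and Section 2 develops the case of lines. Section 3 gives a sufficient condition for the inequality we want. The main theorem is proved in Section 4, and its limits are examined in Section 5. The last section gives an application to random spanning trees. The topological lemma is proved in Appendix A.

## 1. The influence network of a decision problem

Let $N=\{1,\dots,n\}$, with $n\ge2$. A *structure* is a list $(A_i)_{i\in N}$ of subspaces that together span $\mathbb R^m$. It is *decomposable* if some non-empty proper subset $T$ of $N$ satisfies

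$$\Big(\sum_{i\in T}A_i\Big)\cap\Big(\sum_{i\notin T}A_i\Big)=\{0\},$$

and *indecomposable* otherwise. In an indecomposable structure no $A_i$ is zero.

A profile $(Q^1,\dots,Q^n)$ is *admissible* if each $Q^i$ is symmetric and positive semidefinite, with column space $A_i$. Agent $i$'s objective is $\frac12(x-\bar x^i)'Q^i(x-\bar x^i)$, where $\bar x^i$ is an ideal point, and the sum of the objectives is minimized. Apart from additive constants, this is Walker's quadratic model. The matrix $Q=\sum_iQ^i$ is positive definite.

A change $\delta$ in $\bar x^j$ changes the optimal program by $\Delta x=Q^{-1}Q^j\delta$. Let $\delta$ run through a basis of $A_j$ that is orthonormal with respect to $Q^j$. Then $\sum_\delta Q^j\delta\delta'Q^j=Q^j$, so the sum of the squared displacements $(\Delta x)'Q^k\Delta x$ is the following number.

**Definition 1.1.** The *mutual influence* of distinct agents $j$ and $k$ is

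$$\mu_{jk}=\operatorname{tr}(Q^{-1}Q^jQ^{-1}Q^k).$$

It is unchanged by linear changes of coordinates in $\mathbb R^m$. It vanishes precisely when $Q^{-1}A_j\subseteq A_k^\perp$, which is Walker's condition for the absence of an effect. We will use his Theorem 4.2 in the following form: *in an indecomposable structure, for each pair $j\ne k$ there is an admissible profile with $\mu_{jk}>0$.*

**Definition 1.2.** Let $p$ be a positive probability vector on $N$, and let $f_1,\dots,f_n$ be points of a Euclidean space. Put

$$\mathcal E(f)=\sum_{j<k}\mu_{jk}|f_j-f_k|^2,\qquad 
\mathcal V_p(f)=\sum_{j<k}p_jp_k|f_j-f_k|^2=\sum_kp_k\Big|f_k-\sum_jp_jf_j\Big|^2 .$$

We write $\mathcal E\ge\mathcal V_p$ if $\mathcal E(f)\ge\mathcal V_p(f)$ for every $f\in\mathbb R^n$. The *algebraic connectivity* of a profile (Fiedler, 1973) is the second smallest eigenvalue of the form $\mathcal E$ on $\mathbb R^n$.

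Both forms are sums over the coordinates of the points $f_k$. Notice also that the algebraic connectivity is at least $1/n$ if and only if $\mathcal E\ge\mathcal V_p$ for uniform $p$.

The first lemma allows us to replace each agent by a group of one-dimensional agents.

**Lemma 1.1.** *Let $(A_i)$ be indecomposable. There is an indecomposable structure of lines, divided into $n$ non-empty groups, with the following property. Every admissible profile for the lines determines an admissible profile for $(A_i)$ in which $\mu_{jk}$ is the total influence between groups $j$ and $k$.*

**Proof.** For group $i$, take a basis of $A_i$ and, if $\dim A_i\ge2$, also the sum of the basis vectors. Let $a_\alpha$ run through all the vectors so chosen.

A group with more than one member satisfies a linear relation in which every coefficient is non-zero, and its proper subsets are independent. If a partition of the lines into two parts divided such a group, this relation would give a non-zero vector in the span of both parts. A decomposition of the lines would therefore keep every group intact, and would decompose $(A_i)$.

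Given weights $w_\alpha>0$, let $Q^i$ be the sum of $w_\alpha a_\alpha a_\alpha'$ over group $i$. This matrix is admissible. The aggregate $Q$ is the same for the two structures, and the assertion about $\mu_{jk}$ follows by expanding the trace. □

## 2. One-dimensional agents

In this section $(A_k)$ is an indecomposable structure of lines, $A_k=\mathbb Ra_k$. A profile has the form $Q^k=w_ka_ka_k'$ with $w_k>0$. A common factor does not affect the influences, so we write $w_k=\exp(2\theta_k)$, with $\theta_n=0$ and $\theta\in\mathbb R^{n-1}$.

Let $L=\{(a_1'x,\dots,a_n'x):x\in\mathbb R^m\}$ and $D=\operatorname{diag}(\exp\theta_k)$. The orthogonal projection $P=P(\theta)$ of $\mathbb R^n$ onto $DL$ has entries

$$P_{jk}=\sqrt{w_jw_k}\;a_j'Q^{-1}a_k ,$$

and hence $\mu_{jk}=P_{jk}^2$.

**Example.** In the one-commodity exchange economy, $L$ is the hyperplane of net trades that sum to zero. Then $I-P$ projects onto the line through $(w_k^{-1/2})_k$, and $\mu_{jk}=p_jp_k$ with $p_k$ proportional to $1/w_k$. With a single public good, $L$ is the line through $(1,\dots,1)$, and $\mu_{jk}=p_jp_k$ with $p_k$ proportional to $w_k$. In both cases the attainable forms $\mathcal E$ are exactly the forms $\mathcal V_p$.

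For any orthogonal projection $P$ of $\mathbb R^n$, write $\mathcal E_P$ for the form with weights $P_{jk}^2$. If $f\in\mathbb R^n$ and $F=\operatorname{diag}(f)$, then, in the Frobenius norm,

$$\mathcal E_P(f)=\tfrac12\|FP-PF\|^2=\|(I-P)FP\|^2. \tag{2.1}$$

Say that $T\subseteq N$ is *isolated* for $P$ if $P_{jk}=0$ whenever $j\in T$ and $k\notin T$. The next lemma says that extreme profiles disconnect the network. The bound in its proof is a familiar one (Stewart, 1989).

**Lemma 2.1.** *If $|\theta^\nu|\to\infty$ and $P(\theta^\nu)\to P$, then some non-empty $T\subseteq N\setminus\{n\}$ is isolated for $P$.*

**Proof.** Write $w^B=\prod_{i\in B}w_i$. The Cauchy–Binet formula gives

$$w_j\,a_j'Q^{-1}a_k=\frac{\sum_{|C|=m-1}w_jw^C\det(a_C,a_j)\det(a_C,a_k)}{\sum_{|B|=m}w^B\det(a_B)^2}.$$

Each non-zero term of the numerator is a fixed multiple of the term $B=C\cup\{j\}$ of the denominator. The quotient is therefore bounded, uniformly in $w$. Using the symmetry of $P(\theta)$, we obtain a constant $\kappa$ with

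$$|P_{jk}(\theta)|\le\kappa\exp(-|\theta_j-\theta_k|).$$

Pass to a subsequence along which each coordinate of $\theta^\nu$ converges in $[-\infty,\infty]$, and let $T$ consist of the coordinates with infinite limits. □

Let $e_n$ be the last unit vector. Since $P_{nn}>0$, we can define

$$v=Pe_n/\sqrt{P_{nn}},\qquad P^0=P-vv'.$$

Then $v$ is a unit vector in $DL$, and $P^0$ is the orthogonal projection onto $\{\xi\in DL:\xi_n=0\}$, a space of dimension $m-1$.

We now show that the squares of the entries of $v$ can be prescribed. For graphs, this lemma is essentially Theorems 1 and 9 of Abrams and Kenyon (2017), and the maximization in its proof is that of Varchenko (1995).

**Lemma 2.2.** *For every positive probability vector $p$, the map*

$$\phi_0(\theta)=\big(v_k(\theta)^2-p_k\big)_{k<n}$$

*has a zero. At each zero its Jacobian determinant is non-zero and has sign $(-1)^{m-1}$.*

**Proof.** By Walker's theorem, none of the analytic functions $P_{kn}(\theta)$ vanishes identically. They are therefore all non-zero at some point, which we may take to be $\theta=0$ after rescaling the $a_k$. The vector $y=P(0)e_n-e_n$ is orthogonal to $L$, and $y_k\ne0$ for $k<n$. Consider

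$$\Omega=\{\xi\in L:\ \xi_n=1,\ \ \xi_ky_k>0\text{ for all }k<n\}.$$

This set contains $P(0)e_n/P_{nn}(0)$. It is bounded, because $\sum_{k<n}\xi_ky_k=-y_n$ on $\Omega$. Hence $\sum_{k<n}p_k\log|\xi_k|$ attains its maximum at some $\xi\in\Omega$. Put

$$\eta=(p_1/\xi_1,\dots,p_{n-1}/\xi_{n-1},\ p_n-1).$$

By the first-order condition, $\eta$ is orthogonal to the members of $L$ whose last coordinate is zero. It is also orthogonal to $\xi$, and so to all of $L$.

Choose $\theta$ with $\exp(2\theta_k)=p_k/(p_n\xi_k^2)$. Checking each coordinate shows that

$$e_n=p_nD\xi-D^{-1}\eta .$$

The first term lies in $DL$ and the second is orthogonal to $DL$. Thus $P(\theta)e_n=p_nD\xi$, which gives $P_{nn}=p_n$ and $v_k^2=p_k$ for all $k$.

For the Jacobian, differentiation gives $\partial P/\partial\theta_i=e_ie_i'P+Pe_ie_i'-2Pe_ie_i'P$. It follows that, for $i,k<n$,

$$\frac{\partial (v_k^2)}{\partial\theta_i}=2v_kv_i(\delta_{ki}-2P_{ki}+v_kv_i)=2v_k\,(\delta_{ki}-2P^0_{ki}-v_kv_i)\,v_i .$$

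At a zero of $\phi_0$ no $v_k$ vanishes, so the determinant has the same sign as that of the middle matrix in the last expression. This matrix has eigenvalue $-1$ on the range of $P^0$, eigenvalue $v_n^2>0$ on $(v_1,\dots,v_{n-1})$, and eigenvalue $1$ on the orthogonal complement of these in $\mathbb R^{n-1}$. □

## 3. Certificates

A profile that violates (0.1) does so at some $f\in\mathbb R^n$, but there need be no continuous way of selecting such an $f$. We will instead combine the violating directions into one vector-valued $f$. This section gives a sufficient condition for $\mathcal E_P(f)\ge\mathcal V_p(f)$ when $f_1,\dots,f_n\in\mathbb R^{2n}$. The positive probability vector $p$ is fixed throughout.

Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Let $S^+$ and $S^-$ be the even and odd parts of the exterior algebra of $\mathbb C^n$, with the usual Hermitian inner product. Each has complex dimension $s=2^{n-1}$. For $c\in\mathbb R^{2n}$, the sum of exterior multiplication by $c$ and its adjoint is self-adjoint and has square $|c|^2I$. Denote its restriction to $S^+$ by

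$$\gamma(c):S^+\to S^- .$$

This map is complex-linear, depends real-linearly on $c$, and satisfies

$$\operatorname{Re}\langle\gamma(c)\sigma,\gamma(\tilde c)\sigma\rangle=(c\cdot \tilde c)\,|\sigma|^2. \tag{3.1}$$

Real $n\times n$ matrices act in the usual way on $n$-tuples $z=(z_1,\dots,z_n)$ of members of $S^\pm$. This action commutes with applying the same $\gamma(c)$ to every component. For $b\in\mathbb R^n$ we write $b\otimes\sigma=(b_1\sigma,\dots,b_n\sigma)$. Finally, put

$$G_{f,c}\,z=\big(\gamma(f_k-c)z_k\big)_{k\in N}.$$

**Definition 3.1.** Let $P$ be an orthogonal projection of $\mathbb R^n$. A *certificate* for $(P,f)$ is a pair $c\in\mathbb R^{2n}$, $z\in(S^+)^n$ such that

$$Pz=z,\qquad PG_{f,c}\,z=0,\qquad |z_k|^2=p_k\quad(k\in N).$$

**Lemma 3.1.** *Let $(c,z)$ be a certificate for $(P,f)$.*

(a) *If $T$ is isolated for $P$, then $\sum_{k\in T}p_k(f_k-c)=0$. In particular, $c=\sum_kp_kf_k$.*

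(b) $\mathcal E_P(f)\ge\mathcal V_p(f)$.

**Proof.** (a) Let $z^T$ be obtained from $z$ by replacing the components outside $T$ by zero. Since $T$ is isolated, $P$ fixes $z^T$, and therefore fixes $\gamma(\tilde c)z^T$ for every $\tilde c$. By (3.1),

$$0=\operatorname{Re}\langle G_{f,c}z,\gamma(\tilde c)z^T\rangle=\sum_{k\in T}p_k(f_k-c)\cdot\tilde c .$$

The last assertion is the case $T=N$.

(b) By (a) and (3.1), $|G_{f,c}z|^2=\mathcal V_p(f)$. Since $P$ annihilates $G_{f,c}z$ and fixes $\gamma(c)z$,

$$G_{f,c}z=(I-P)G_{f,0}z .$$

Let $(b^i)$ be a real orthonormal basis of the range of $P$, and write $z=\sum_ib^i\otimes\sigma_i$. Then $\sum_i|\sigma_i|^2=1$. The $k$th component of $(I-P)G_{f,0}(b^i\otimes\sigma_i)$ is $\gamma(h^i_k)\sigma_i$, where

$$h^i_k=\sum_l(I-P)_{kl}\,b^i_l\,f_l\in\mathbb R^{2n}.$$

That $n$-tuple therefore has norm $r_i|\sigma_i|$, where $r_i^2=\sum_k|h^i_k|^2$. Applying (2.1) to each coordinate of $f$ gives $\sum_ir_i^2=\mathcal E_P(f)$. The triangle and Cauchy–Schwarz inequalities now yield

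$$\mathcal V_p(f)\le\Big(\sum_ir_i|\sigma_i|\Big)^2\le\mathcal E_P(f).\qquad\square$$

## 4. Indecomposability and the strength of influence

We can now state the main result.

**Theorem 4.1.** *Let $(A_i)$ be an indecomposable structure with $n\ge2$ agents, and let $p$ be a positive probability vector. There is an admissible profile at which $\mathcal E\ge\mathcal V_p$. In particular, there is an admissible profile with algebraic connectivity at least $1/n$.*

The work lies in producing certificates when $f$ itself depends on the profile. We state what is needed as a lemma, deduce the theorem, and then return to the lemma.

Regard $\mathbb R^n$ as a subspace of $\mathbb R^{2n}$, and fix a unit vector $o$ orthogonal to it. Let $\mathcal P$ be the compact set of all orthogonal projections of $\mathbb R^n$ of rank $m$.

**Lemma 4.1.** *Consider an indecomposable structure of lines and continuous maps $g_1,\dots,g_n:\mathcal P\to\mathbb R^n$. Put*

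$$f^t_k(P)=t\,g_k(P)+\delta_{kn}\,o .$$

*For every $\tau\ge0$ there is a $\theta$ such that $(P,f^\tau(P))$ has a certificate, where $P=P(\theta)$.*

**Proof of Theorem 4.1.** It suffices to treat structures of lines. Indeed, in Lemma 1.1 we can divide each $p_i$ into positive parts, one for each line in group $i$, and then restrict the resulting inequality to vectors $f$ that are constant on groups.

For $P\in\mathcal P$, let $K(P)$ be the symmetric matrix of the form $\mathcal V_p-\mathcal E_P$ on $\mathbb R^n$. Let $K_+(P)$ be its positive part, obtained by replacing the negative eigenvalues by zero. This matrix depends continuously on $P$. Take $g_k(P)$ to be its $k$th row. Summing over coordinates gives

$$\mathcal V_p(g(P))-\mathcal E_P(g(P))=\operatorname{tr}(K_+KK_+)=\operatorname{tr}K_+^3 .$$

The coordinate of $f^\tau$ in the direction $o$ contributes $p_n(1-p_n)-P_{nn}(1-P_{nn})\ge-\frac14$ to the same difference. Hence

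$$\mathcal V_p(f^\tau(P))-\mathcal E_P(f^\tau(P))\ \ge\ \tau^2\operatorname{tr}K_+(P)^3-\tfrac14 .$$

By Lemmas 4.1 and 3.1(b), for each positive integer $\tau$ there is a $\theta^\tau$ with

$$\operatorname{tr}K_+(P(\theta^\tau))^3\le\frac1{4\tau^2}.$$

Take a subsequence along which $P(\theta^\tau)$ converges, to $P$ say. Then $K_+(P)=0$; that is, $\mathcal E_P\ge\mathcal V_p$.

Applying this inequality to indicator vectors shows that no non-empty proper subset of $N$ is isolated for $P$. By Lemma 2.1, $\theta^\tau$ is bounded along the subsequence. Thus $P=P(\theta)$ for some $\theta$. □

**Proof of Lemma 4.1.** We express the conditions for a certificate as a system of equations, and apply Lemma A.1 of Appendix A as $t$ moves from $0$ to $\tau$. Let $U=\{c\in\mathbb R^{2n}:c\cdot o>0\}$, and let $\Sigma$ be the unit sphere of $S^+$.

*The equations.* Fix $t\in[0,\tau]$, $\theta\in\mathbb R^{n-1}$ and $c\in U$. Let $P$, $v$ and $P^0$ be as in Section 2, and abbreviate $f=f^t(P)$ and $G=G_{f,c}$.

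We claim that $P^0G$ maps $P^0(S^+)^n$ bijectively onto $P^0(S^-)^n$. The two spaces have the same dimension, so it is enough to prove injectivity. Suppose that $P^0y=y$ and $P^0Gy=0$. Then $y_n=0$, and $P^0$ fixes $\gamma(o)y$. Since $f_k\cdot o=0$ for $k<n$, (3.1) gives

$$0=\operatorname{Re}\langle Gy,\gamma(o)y\rangle=-(c\cdot o)|y|^2 ,$$

so that $y=0$.

Consequently, for each $\sigma\in S^+$ there is a unique $y\in P^0(S^+)^n$ such that

$$z=v\otimes\sigma+y\quad\text{satisfies}\quad P^0Gz=0 .$$

This $z$ is complex-linear in $\sigma$ and continuous in $(t,\theta,c,\sigma)$. For $\sigma\in\Sigma$ it is non-zero, because $y$ is orthogonal to $v\otimes\sigma$. Define

$$\phi_t(\theta,c,\sigma)=\Big(\frac{|z_k|^2}{|z|^2}-p_k\Big)_{k<n},\qquad 
\psi_t(\theta,c,\sigma)=\sum_kv_k(Gz)_k\in S^- .$$

Multiplying $\sigma$ by a complex number of modulus one leaves $\phi_t$ unchanged and multiplies $\psi_t$ by that number. Since $P=P^0+vv'$, we have $Pz=z$ and $PGz=v\otimes\psi_t$. At a common zero of $\phi_t$ and $\psi_t$, therefore, $(c,z/|z|)$ is a certificate for $(P,f)$.

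*Compactness.* The common zeros form a closed subset of $[0,\tau]\times\mathbb R^{n-1}\times U\times\Sigma$. At each of them Lemma 3.1(a) gives $c=\sum_kp_kf_k$. Thus $c$ is bounded and $c\cdot o=p_n$, so $c$ stays in a compact subset of $U$.

Suppose that $|\theta|\to\infty$ along a sequence of common zeros. Pass to a subsequence along which $t$, $P$, $c$ and $z/|z|$ converge. The conditions of Definition 3.1 persist in the limit. By Lemma 2.1, the limiting projection has a non-empty isolated set $T$ that does not contain $n$. Lemma 3.1(a) then gives

$$0=\sum_{k\in T}p_k(f_k-c)\cdot o=-p_n\sum_{k\in T}p_k ,$$

which is impossible. The set of common zeros is therefore compact.

*The case $t=0$.* Here

$$G(v\otimes\sigma)=v_n\,e_n\otimes\gamma(o)\sigma-v\otimes\gamma(c)\sigma ,$$

and $P^0$ annihilates both terms. Hence $y=0$, the map $\phi_0$ is the one in Lemma 2.2, and

$$\psi_0=\gamma(v_n^2\,o-c)\sigma .$$

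Wherever $\phi_0=0$, this equals $\gamma(c^*-c)\sigma$, where $c^*=p_no\in U$. In particular, every zero of $\phi_0$ gives a common zero, so the zero set of $\phi_0$ is compact. By Lemma 2.2 it is non-empty and finite, and all its points have the same Jacobian sign. The Brouwer degree of $\phi_0$ is therefore non-zero.

All the hypotheses of Lemma A.1 hold, and so $\phi_\tau$ and $\psi_\tau$ have a common zero. □

## 5. The limits of the lower bound

Theorem 4.1 and the exchange economy together determine which quadratic bounds follow from indecomposability alone.

**Theorem 5.1.** *For a quadratic form $C$ on $\mathbb R^n$, $n\ge2$, the following are equivalent:*

(a) *every indecomposable structure with $n$ agents has an admissible profile at which $\mathcal E\ge C$;*

(b) *$\mathcal V_p\ge C$ for some positive probability vector $p$.*

*The largest algebraic connectivity that can be guaranteed in this sense is $1/n$.*

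**Proof.** Theorem 4.1 shows that (b) implies (a). Applying (a) to the exchange economy gives (b). The matrix of $\mathcal V_p$ has a zero eigenvalue and trace $1-\sum_kp_k^2\le(n-1)/n$, so its second smallest eigenvalue is at most $1/n$. □

The value $1/n$ is exact for many structures other than exchange. The proof uses the balancing device of Hersch (1970).

**Theorem 5.2.** *If $A_1,\dots,A_n$ are distinct lines in $\mathbb R^2$, $n\ge3$, then the maximum algebraic connectivity over admissible profiles is exactly $1/n$.*

**Proof.** The structure is indecomposable, so only the upper bound is at issue. By Forster's (2002) theorem, after a linear change of coordinates the lines are spanned by unit vectors $a_k=(\cos\alpha_k,\sin\alpha_k)$ with $\sum_ka_ka_k'=\frac n2I$. Equivalently, the complex numbers $f_k=\exp(2\mathrm i\alpha_k)$ sum to zero.

Fix a profile, and let $\xi=(\sqrt{w_k}\exp(\mathrm i\alpha_k))_k$. Both $\xi$ and $\bar\xi$ lie in the two-dimensional range of $P$ on $\mathbb C^n$, and the unitary matrix $F=\operatorname{diag}(f)$ sends $\bar\xi$ to $\xi$. Thus $(I-P)FP$ has rank at most one and operator norm at most one. Applying (2.1) to the real and imaginary parts of $f$ gives $\mathcal E(f)\le1$. Since $\sum_kf_k=0$ and $\sum_k|f_k|^2=n$, the algebraic connectivity is at most $1/n$. □

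Walker's theorem concerns pairs of agents, and it is natural to ask whether (0.1) can be made to hold term by term. For uniform $p$ this would mean that $\mu_{jk}\ge1/n^2$ for all pairs at once. A polynomial bound does hold, but that one does not.

**Theorem 5.3.** (a) *Every indecomposable structure with $n\ge2$ agents has an admissible profile at which $\mu_{jk}\ge1/(4n^6)$ for all $j\ne k$.*

(b) *If $n$ is a positive multiple of four, there is an indecomposable structure with $n$ agents in which every admissible profile has a pair with $\mu_{jk}\le1/(2n^2)$.*

**Proof.** (a) Pass to the lines of Lemma 1.1. Number them so that the last belongs to group $n$, and choose one representative from each other group. Let $e$ be the last unit vector. Let $\hat v$ be obtained from $v$ by setting its last coordinate to zero and normalizing. By Lemma 2.2, we can choose a profile with $\hat v_\alpha^2\ge1/n$ for each of the $n-1$ representatives $\alpha$.

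Changing the weight of the last line leaves $P^0$ and $\hat v$ unchanged. It produces the projections

$$P^0+v(t)v(t)',\qquad v(t)=\sqrt t\,\hat v+\sqrt{1-t}\,e,\qquad 0<t<1 .$$

The entry for two distinct representatives is an affine function of $t$ whose slope is at least $1/n$ in absolute value. There are fewer than $n^2/2$ such functions, so some $t\in[\frac14,\frac34]$ is at distance at least $1/(2n^2)$ from all their zeros. At this $t$, each of these entries has square at least $1/(4n^6)$. The squared entry for a representative and the last line is at least $3/(16n)$, which is larger.

(b) Let $n=4q$. Place $q$ agents on each of the lines at angles $0$, $\pi/2$, $\pi/4$ and $3\pi/4$ in the plane, represented by unit vectors. This structure is indecomposable. Let $W_1,\dots,W_4$ be the total weights on the four lines, in that order. Then

$$Q_{12}=\tfrac12(W_3-W_4),\qquad \det Q=W_1W_2+W_3W_4+\tfrac12(W_1+W_2)(W_3+W_4).$$

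A rotation through $\pi/4$ interchanges the two pairs of lines, so we may assume that

$$\rho=\frac{W_3+W_4}{\sqrt{W_3W_4}}\le\frac{W_1+W_2}{\sqrt{W_1W_2}} .$$

It follows that $\det Q\ge(2+\rho^2/2)\sqrt{W_1W_2W_3W_4}$. If $j$ and $k$ are agents of least weight on the first and second lines, then

$$\mu_{jk}\le\frac{W_1W_2}{q^2}\cdot\frac{(W_3-W_4)^2}{4(\det Q)^2}\le\frac{\rho^2-4}{q^2(\rho^2+4)^2}\le\frac1{32q^2}=\frac1{2n^2}.$$

The last inequality is equivalent to $(\rho^2-12)^2\ge0$. □

We have not determined the correct order of magnitude between the two bounds in Theorem 5.3.

## 6. An application, and a remark on externalities

Take a loopless 2-connected graph with $n\ge2$ edges. Any two edges lie on a common cycle, so the signed incidence vectors of the edges give an indecomposable structure of lines in their span. Given positive edge weights, draw a spanning tree $B$ with probability proportional to the product of its weights. The indicators of distinct edges $j$ and $k$ then have covariance $-P_{jk}^2$ (see Lyons, 2003). Since $|B|$ is constant, the variance of $\sum_{k\in B}f_k$ is $\mathcal E_P(f)$. Theorem 4.1 therefore has the following consequence.

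**Corollary 6.1.** *For every such graph and every positive probability vector $p$ on its edges, there are positive edge weights such that*

$$\operatorname{Var}\Big(\sum_{k\in B}f_k\Big)\ge\mathcal V_p(f)\qquad\text{for all }f\in\mathbb R^n .$$

A cycle corresponds to the exchange economy, so the inequality is best possible in the sense of Theorem 5.1.

Walker (1989, Section 5) proposed to regard indecomposability as an externality, in view of its consequences for dominant-strategy mechanisms (Hurwicz and Walker, 1990). He also asked what is special about the externality present in pure exchange. Theorem 4.1 gives one answer within the quadratic model. Take any index of interdependence that is non-decreasing in the form $\mathcal E$, and evaluate a structure by the supremum of that index over its profiles. One-commodity exchange then has the smallest value among all indecomposable structures with $n$ agents. A single public good has the same value, however, so no index of this kind can distinguish between those two externalities.

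## Appendix A

We use the notation $S^\pm$, $s=2^{n-1}$ and $\gamma$ of Section 3, and write $\Sigma$ for the unit sphere of $S^+$. Besides standard properties of Thom and Chern classes, we need one classical fact.

Let $\mathcal B$ be the complex vector bundle of rank $s$ on the sphere $\mathbb S^{2n}$ whose clutching function is $\gamma$. Then $[\mathcal B]-s$ generates the reduced complex $K$-theory of the sphere (Atiyah, Bott and Shapiro, 1964, Section 11). Its Chern class $c_n(\mathcal B)$ is consequently $\pm(n-1)!$ times a generator of $H^{2n}(\mathbb S^{2n};\mathbb Z)$ (see Husemoller, 1994, Chapter 20). We use only that this class is non-zero.

**Lemma A.1.** *Let $U\subseteq\mathbb R^{2n}$ be open, let $c^*\in U$, and let $X=\mathbb R^{n-1}\times U\times\Sigma$. Let*

$$(\phi_t,\psi_t):X\to\mathbb R^{n-1}\times S^-,\qquad 0\le t\le\tau,$$

*be jointly continuous. Suppose that replacing $\sigma$ by $\zeta\sigma$, where $|\zeta|=1$, leaves $\phi_t$ unchanged and multiplies $\psi_t$ by $\zeta$. Suppose also that*

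1. *the common zeros form a compact subset of $[0,\tau]\times X$;*
2. *$\phi_0$ depends only on $\theta\in\mathbb R^{n-1}$, and as a function of $\theta$ it has a compact zero set and non-zero Brouwer degree;*
3. *$\psi_0(\theta,c,\sigma)=\gamma(c^*-c)\sigma$ whenever $\phi_0(\theta)=0$.*

*Then $\phi_\tau$ and $\psi_\tau$ have a common zero.*

**Proof.** Let $H$ be the dual of the tautological line bundle on $\mathbb{CP}^{s-1}$, the space of complex lines in $S^+$. By the assumption about $\zeta$, each $(\phi_t,\psi_t)$ defines a section of the oriented vector bundle

$$\mathbb R^{n-1}\oplus(H\otimes S^-)\quad\text{over}\quad Y=\mathbb R^{n-1}\times U\times\mathbb{CP}^{s-1}.$$

A section with a compact zero set pulls the Thom class back to a class in the compactly supported cohomology $H_c^*(Y;\mathbb Q)$. This class vanishes if the section has no zeros. It is unchanged by a homotopy whose zeros stay in a compact set. By hypothesis 1, it suffices to show that the class is non-zero for $t=0$.

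Put $\psi^*(c,\sigma)=\gamma(c^*-c)\sigma$. By hypothesis 3, the straight-line homotopy from $(\phi_0,\psi_0)$ to $(\phi_0,\psi^*)$ leaves the zero set unchanged. The class of $(\phi_0,\psi^*)$ is the cross product of two classes. The first, in $H_c^{n-1}(\mathbb R^{n-1};\mathbb Q)$, is the degree of $\phi_0$, which is non-zero. The second is the class

$$\varepsilon\in H_c^{2s}(U\times\mathbb{CP}^{s-1};\mathbb Q)$$

of $\psi^*$. By the Künneth formula, it remains to show that $\varepsilon\ne0$.

Write $\mathbb S^{2n}=\mathbb R^{2n}\cup\{\infty\}$. Gluing $(\mathbb S^{2n}\setminus\{c^*\})\times S^+$ to $\mathbb R^{2n}\times S^-$ by means of $\gamma(c^*-c)$ produces a bundle isomorphic to $\mathcal B$. In the first of these trivializations, $\psi^*$ is simply $\sigma\mapsto\sigma$. It therefore extends to a section of $H\otimes\mathcal B$ over $\mathbb S^{2n}\times\mathbb{CP}^{s-1}$ that vanishes only where $c=c^*$.

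It follows that the image of $\varepsilon$ in the cohomology of this compact space is the top Chern class of $H\otimes\mathcal B$. Writing $h=c_1(H)$, and using the fact that the sphere has cohomology only in degrees $0$ and $2n$, we obtain

$$c_s(H\otimes\mathcal B)=\sum_{i=0}^sc_i(\mathcal B)\,h^{s-i}=h^s+c_n(\mathcal B)\,h^{s-n}.$$

On $\mathbb{CP}^{s-1}$ we have $h^s=0$, while $h^{s-n}\ne0$ because $1\le n\le s$. Since $c_n(\mathcal B)\ne0$, this class is non-zero, and hence so is $\varepsilon$. □
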